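# Sharp noise tail thresholds for global rates of the MLE in deconvolution models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compactly supported distribution on $[0,\infty)$ is observed through additive noise with a known, bounded, decreasing density $g$ on $[0,\infty)$. We show that the nonparametric maximum likelihood estimator of the distribution function has $L_2$-error $O_p(n^{-1/3})$ if and only if $g(y)=O(y^{-9/4})$. For the fitted sampling density, the necessary and sufficient condition is $g(y)=O(y^{-3})$ in the Hellinger metric and $g(y)=O(y^{-3/2})$ in the $L_2$-metric. For heavier power tails we find the exact order of each error.

## 1 Introduction

Suppose that we observe independent copies $Z_1,\dots,Z_n$ of $X+Y$, where $X$ and $Y$ are independent and nonnegative. The distribution function $F_0$ of $X$ is unknown and has compact support. The density $g$ of $Y$ is known, bounded and decreasing. The maximum likelihood estimator (MLE) $\hat F_n$ is computed over all distribution functions on $[0,\infty)$. It also yields an estimator $\hat h_n$ of the density $h_0$ of the observations.

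Groeneboom and Wellner (1992) conjectured a pointwise limit law for $\hat F_n$ at rate $n^{-1/3}$. Such laws are available for the isotonic inverse estimator, see van Es, Jongbloed and van Zuijlen (1998) and Anevski (2026). For the MLE, Donauer, Groeneboom and Jongbloed (2009) obtained three global results: the Hellinger error of $\hat h_n$, the $L_2$-error of $\hat h_n$ and the $L_2$-error of $\hat F_n$ are all $O_p(n^{-1/3})$. They require $g$ to have compact support, and they impose further conditions on $g$, on $F_0$ and on the last support point of $\hat F_n$. We ask for exactly which bounded decreasing $g$ their three conclusions are true.

General upper bounds for mixture MLEs are given by van de Geer (1996, 2000). In Gaussian and Poisson mixtures with a compactly supported mixing distribution, the unrestricted MLE has a parametric Hellinger rate up to logarithmic factors, so ignorance of the support costs little. See Han, Martínez León and Qian (2026), and Zhang and Volgushev (2026) for a comparison with the restricted MLE. On the other hand, outliers can capture components of a fitted finite mixture (Hennig, 2004). Necessary tail conditions in deconvolution appear in Belomestny and Goldenshluger (2021), where they concern the signal and the minimax risk. We know of no earlier necessary condition on the noise tail for the rate of the MLE in the present model.

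In Section 2 we show that the three conclusions have three different thresholds (Theorem 1), and we find the exact orders for heavier power tails (Theorem 3). The cause of the slower rates is that $\hat F_n$ must place mass near isolated large observations. If $g(y)\asymp y^{-b}$ with $1<b<3/2$, so much mass is lost that the cube root rate also fails at almost every point where $F_0>0$ (Theorem 8). A sieve and a small correction restore the three global rates whenever $g(y)=O(y^{-b})$ for some $b>1$ (Theorem 9).

The main difficulty is sufficiency at the thresholds. No logarithmic factor may be lost there. Moreover, the $L_2$ results cannot be deduced from the Hellinger rate, which is only $n^{-5/18}$ when $g(y)\asymp y^{-9/4}$. We therefore study $\hat F_n$ conditioned on $[0,x]$, simultaneously for many $x$. Comparing a mixture MLE with a locally modified mixing distribution is also the main idea of Han et al. (2026). The estimates needed here use the monotonicity of $g$ and are proved in Section 3.

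## 2 Global Rates of Convergence and Tail Thresholds

Throughout, $g$ is a bounded, nonincreasing, right-continuous probability density on $[0,\infty)$, extended by zero to the negative axis. The function $F_0$ is any distribution function on $[0,\infty)$ with $F_0(S_0)=1$ for some finite $S_0$. We identify distribution functions with measures and write $\bar F=1-F$ and
$$h_F(z)=\int g(z-t)\,dF(t),\qquad h_0=h_{F_0}.$$
Let $H_0$ be the law of $Z_1$ and $\mathbb H_n$ the empirical measure. Integrals with respect to them are written $H_0\phi$ and $\mathbb H_n\phi$. The norm of $L_2[0,\infty)$ is $\|\cdot\|_2$, and $d_H(p_1,p_2)=2^{-1/2}\|\sqrt{p_1}-\sqrt{p_2}\|_2$.

The MLE $\hat F_n$ is any measurably chosen maximizer of $\mathbb H_n\log h_F$ over the distribution functions on $[0,\infty)$, and $\hat h_n=h_{\hat F_n}$. A maximizer exists. Indeed, no $h_F(Z_i)$ decreases if mass is pushed to the next observation on its right, or to the largest observation if there is none.

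**Theorem 1** *For every $g$ and $F_0$ as above,*
$$
\begin{aligned}
d_H(\hat h_n,h_0)=O_p(n^{-1/3})&\iff g(y)=O(y^{-3}),\\
\|\hat F_n-F_0\|_2=O_p(n^{-1/3})&\iff g(y)=O(y^{-9/4}),\\
\|\hat h_n-h_0\|_2=O_p(n^{-1/3})&\iff g(y)=O(y^{-3/2}),
\end{aligned}
$$
*where the conditions on the right refer to $y\to\infty$.*

**Remark 2** Compactly supported $g$ satisfy all three conditions, so Theorem 1 contains Theorems 1 and 5 of Donauer et al. (2009). Here $g$ may have jumps, $F_0$ may have atoms and gaps, and nothing is assumed about the support of $\hat F_n$.

We say that $\xi_n\ge0$ has *exact order* $a_n$ if both $\xi_n/a_n$ and $a_n/\xi_n$ are $O_p(1)$.

**Theorem 3** *If $g(y)=O(y^{-b})$, with $b$ in the indicated range, then each error below is $O_p(a_n)$. If $g(y)\asymp y^{-b}$ as $y\to\infty$, it has exact order $a_n$.*

| Error | Range of $b$ | $a_n$ |
|---|---|---|
| $d_H(\hat h_n,h_0)$ | $1<b\le3$ | $n^{-(b-1)/(2b)}$ |
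| $\Vert\hat h_n-h_0\Vert_2$ | $1<b\le 3/2$ | $n^{-(b-1)/b}$ |
| $\Vert\hat F_n-F_0\Vert_2$ | $3/2<b\le 9/4$ | $n^{-(2b-3)/(2b)}$ |
| $\Vert\hat F_n-F_0\Vert_2$ | $b=3/2$ | $\sqrt{\log n}$ |
| $\Vert\hat F_n-F_0\Vert_2$ | $1<b<3/2$ | $n^{(3-2b)/(2b-2)}$ |

For half-Cauchy noise, for example, both $d_H(\hat h_n,h_0)$ and $\|\hat F_n-F_0\|_2$ have exact order $n^{-1/4}$, whatever the compactly supported $F_0$.

For the proofs, multiply the observations by a constant $a\ge1$ so that $g(2)>0$. The MLE is equivariant, and the errors change only by constant factors. Fix an integer $S\ge1$ with $F_0(S-1)=1$. Then
$$g(z)\le h_0(z)\le g(z-S),\qquad z\ge S. \tag{1}$$
Positive constants $c,C$ may depend on $g$, $b$ and $F_0$ and may change from line to line. "W.h.p." means with probability tending to one. Put
$$d(F)=\|\sqrt{h_F}-\sqrt{h_0}\|_2,\qquad m(x)=1-\hat F_n(x),\qquad \hat F_n^x(t)=\frac{\hat F_n(t\wedge x)}{\hat F_n(x)}.$$

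We use the usual gradient characterization (Lindsay, 1983). Differentiating the likelihood toward a point mass at $t\ge0$ gives
$$D(t):=\mathbb H_n\big[g(\cdot-t)/\hat h_n\big]\le1. \tag{2}$$
Since $\int D\,d\hat F_n=1$, equality holds $\hat F_n$-almost everywhere. Let $k_x(z)=\int_{(x,\infty)}g(z-t)\,d\hat F_n(t)$. Taking $t=Z_i$ in (2), and integrating $D$ over $(x,\infty)$ with respect to $\hat F_n$, we obtain
$$\hat h_n(Z_i)\ge g(0)/n,\qquad m(x)=\mathbb H_n(k_x/\hat h_n)\le\mathbb H_n((x,\infty)). \tag{3}$$

By Daniels (1945), for $K\ge1$ the event
$$E_K=\{\mathbb H_n((x,\infty))\le KH_0((x,\infty))\text{ for all }x\}$$
has probability at least $1-1/K$. If $g(y)=O(y^{-b})$ with $b>1$, then on $E_K$
$$m(x)\le\mathbb H_n((x,\infty))\le CKx^{1-b},\qquad x\ge1. \tag{4}$$

The following four lemmas are proved in Section 3. The first two need no tail condition.

**Lemma 4** *Let $F$ be a distribution function on $[0,\infty)$.*

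*(a) We have $\|h_F-h_0\|_2\le2\sqrt{g(0)}\,d(F)$ and, for $R\ge S$,*
$$\|F-F_0\|_{L_2[0,R]}+\bar F(R)\le C_R\|h_F-h_0\|_2 .$$

*(b) For $S+1\le u<v\le\infty$ and $q=\int_{u-S-1}^{v+1}g$,*
$$F((u,v])\le C\big(d(F)\sqrt q+d(F)^2\big).$$

**Lemma 5** *Let $y\ge2S+2$, $g(4y)>0$ and $ng(y/2)\le g(0)/2$. With probability at least $1-C/(nyg(4y))$,*
$$\hat F_n((y,4y])\ge c\,y\,g(4y).$$

Lemma 5 says that mass escapes far beyond the support of $F_0$. The next lemma limits the effect on the remaining mass. It is essential that $m(x)$ appears in it, rather than $\sqrt{m(x)}$.

**Lemma 6** *Let $g(y)=O(y^{-b})$ for some $b>1$. For each $\eta>0$ there is a constant $C_\eta$ such that, w.h.p.,*
$$d(\hat F_n^x)\le C_\eta\sqrt{x/n}+\eta\,m(x)\qquad\text{for all }x\ge n^{1/3}.$$

**Lemma 7** *Let $g(y)=O(y^{-b})$ with $1<b\le9/4$, and let $T=n^{1/b}$. Put $\kappa=0$ if $b<2$ and $\kappa=1/4$ otherwise. Then*
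$$\sup_{n^{1/3}\le x\le T}(x/T)^\kappa\, m(x)=O_p(T/n).$$

**PROOF. (Theorem 3)** With $T=n^{1/b}$, the first three values of $a_n$ are $\sqrt{T/n}$, $T/n$ and $T^{3/2}/n$.

*Upper bound, first row.* Here $T\ge n^{1/3}$. Put $F=\hat F_n^T$. By (4), $m(T)=O_p(T/n)$, so Lemma 6 gives $d(F)=O_p(\sqrt{T/n})$. Since $\hat h_n\ge(1-m(T))h_F$,
$$d_H^2(\hat h_n,h_F)=1-\int\sqrt{\hat h_nh_F}\le m(T).$$
The triangle inequality gives the claim.

*Upper bound, second row.* Put $x=n^{1/3}$, $F=\hat F_n^x$, $m=m(x)$ and $d=d(F)$. By Lemma 6, w.h.p.,
$$d\le Cn^{-1/3}+m. \tag{5}$$
Also $\hat h_n-h_F=k_x-mh_F$ has $L_2$-norm at most $2m\|g\|_2$. Hence $\|\hat h_n-h_0\|_2\le C(n^{-1/3}+m)$ by Lemma 4(a). For $b\le3/2$ we have $n^{-1/3}\le T/n$, and Lemma 7 gives $m=O_p(T/n)$.

*Upper bound, third row.* Keep this notation. Lemma 7 and (4) give
$$xm^2+\int_x^Tm(y)^2\,dy=O_p(T^3/n^2),\qquad \int_T^\infty m(y)^2\,dy=O_p(T^{3-2b})=O_p(T^3/n^2).$$
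On $[0,x]$ we have $|\hat F_n-F|\le m$, so it remains to bound $F-F_0$ there. Lemma 4(b) gives $\bar F(y)\le C(dy^{(1-b)/2}+d^2)$ for $y\ge2S+2$, and Lemma 4(a) covers smaller $y$. Let $I=1+\int_1^xy^{1-b}dy\le x$. By (5),
$$\|F-F_0\|_{L_2[0,x]}^2\le C(d^2I+xd^4)\le C(n^{-2/3}I+xm^2).$$
Now $T^3/n^2=n^{-2/3}x^{9/b-4}$. If $2<b\le9/4$, then $I=O(1)$ and $9/b-4\ge0$. If $3/2<b\le2$, then $I=O(x^{1/2})$ and $9/b-4\ge1/2$. In both cases $n^{-2/3}I=O(T^3/n^2)$.

*Lower bounds, first three rows.* Suppose that, along some sequence of sample sizes, $y=y_n\to\infty$ satisfies
$$c\le ng(4y)\le ng(y/2)\le g(0)/2. \tag{6}$$
By Lemma 5, w.h.p.,
$$m(y)\ge\hat F_n((y,4y])\ge cy/n. \tag{7}$$
It follows that, w.h.p.,
$$d_H(\hat h_n,h_0)\ge c\sqrt{y/n},\qquad\|\hat h_n-h_0\|_2\ge cy/n,\qquad\|\hat F_n-F_0\|_2\ge cy^{3/2}/n. \tag{8}$$
For the first inequality, use Lemma 4(b) on $(y,4y]$, where $q\le4yg(y/2)\le Cy/n$. For the second, use Lemma 4(a) and $m(S)\ge m(y)$. For the third, note that $F_0-\hat F_n\ge m(y)$ on $[S,y]$. This derivation of (8) from (6) is valid for every $g$. If $g(y)\asymp y^{-b}$, then (6) holds with $y=LT$ for a large constant $L$, which gives the three lower bounds.

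*Last two rows.* On $E_K$, (4) forces $\max_iZ_i\le C_Kn^{1/(b-1)}$, and $m$ vanishes beyond this maximum. Thus
$$\|\hat F_n-F_0\|_2^2\le S+C_K\int_1^{C_Kn^{1/(b-1)}}y^{2-2b}\,dy,$$
which gives both upper bounds.

Now let $g(y)\asymp y^{-b}$. If $b<3/2$, apply Lemma 5 with $y=\varepsilon n^{1/(b-1)}$. For large $n$, the squared error is at least $cy^{3-2b}$ with probability at least $1-C\varepsilon^{b-1}$, and $\varepsilon>0$ is arbitrary. If $b=3/2$, apply it to all $y=2^j\in[n,n^{3/2}]$. The failure probabilities $Cy^{1/2}/n$ sum to $o(1)$, and each interval $[y/2,y]$ contributes at least $c$ to the squared error. The total is at least $c\log n$. ∎

**PROOF. (Theorem 1)** Sufficiency follows from Theorem 3 with $b=3$, $9/4$ and $3/2$.

For necessity, let $b$ be one of these numbers and suppose that $y^bg(y)$ is unbounded. By monotonicity, $g$ is positive on $[0,\infty)$ and $\alpha_j=2^{jb}g(2^j)$ is unbounded. Consider the infinitely many $j\ge3$ with $\alpha_j=\max_{0\le i\le j}\alpha_i$. Along them $\alpha_j\to\infty$. Put
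$$y=2^{j-2},\qquad n=\Big\lfloor\frac{g(0)}{2g(y/2)}\Big\rfloor .$$
Then $n\to\infty$, and $\alpha_{j-3}\le\alpha_j$ gives $g(y/2)\le8^bg(4y)$. So (6) holds for large $j$. Moreover $y^b/n\ge c\alpha_j$, so $y/n^{1/b}\to\infty$. By (8), $n^{1/3}$ times the corresponding error tends to infinity in probability along these sample sizes. ∎

Beyond the threshold $3/2$, the escaping mass also determines the first order behavior of $\hat F_n$ on the support of $F_0$. The estimator is a shrunken copy of the truth.

**Theorem 8** *Let $g(y)\asymp y^{-b}$ with $1<b<3/2$. There are random variables $m_n$ of exact order $n^{-(b-1)/b}$ such that, for every finite $R$,*
$$\|\hat F_n-(1-m_n)F_0\|_{L_2[0,R]}=o_p(n^{-(b-1)/b}).$$
*Along a subsequence of sample sizes, $n^{1/3}(\hat F_n(t)-F_0(t))\to-\infty$ in probability for Lebesgue almost every $t$ with $F_0(t)>0$.*

**PROOF.** Take $x=n^{1/3}$ and $m_n=m(x)$. Its exact order follows from Lemma 7 and from (7) with $y=Ln^{1/b}$. On $[0,x]$,
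$$\hat F_n-(1-m_n)F_0=(1-m_n)(\hat F_n^x-F_0).$$
By Lemmas 4(a) and 6, the norm in question is w.h.p. at most $C_R(C_\eta n^{-1/3}+\eta m_n)$. Since $(b-1)/b<1/3$ and $\eta$ is arbitrary, the first assertion follows.

Put $\xi_n(t)=n^{(b-1)/b}|\hat F_n(t)-(1-m_n)F_0(t)|$. The first assertion implies $\int_0^\infty e^{-t}E[1\wedge\xi_n(t)]\,dt\to0$. Along a subsequence the integrand tends to zero almost everywhere, which gives the second assertion. ∎

Smoothness of $g$ is therefore not enough for the pointwise limit conjectured by Groeneboom and Wellner (1992). For $F_0$ uniform on $[0,1]$ and $g(y)=\frac14(1+y)^{-5/4}$, the sequence $n^{1/3}(\hat F_n(t)-t)$ fails to be tight for almost every $t\in(0,1)$.

The slow rates can be avoided without knowing $S_0$. Let $\check F_n$ maximize the likelihood subject to $F(n^{1/3})=1$. It exists by the same pushing argument, with $n^{1/3}$ as an additional support point. Put $\tilde F_n=\min(1,\check F_n+n^{-1/3})$ on $[0,\infty)$.

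**Theorem 9** *If $g(y)=O(y^{-b})$ for some $b>1$, then $d_H(h_{\check F_n},h_0)$, $\|h_{\check F_n}-h_0\|_2$ and $\|\tilde F_n-F_0\|_2$ are all $O_p(n^{-1/3})$.*

**PROOF.** For large $n$ the sieve contains $F_0$. Differentiating toward $F_0$ gives $\mathbb H_n(h_0/h_{\check F_n})\le1$. Since
$$\frac{1-s}{1+s}\ge\frac{1-s}2,\qquad s\ge0, \tag{9}$$
we get $\mathbb H_n[(h_{\check F_n}-h_0)/(h_{\check F_n}+h_0)]\ge0$. Lemma 11 below, applied at the rescaled endpoint $x=an^{1/3}$, yields $d(\check F_n)\le Cn^{-1/3}$ w.h.p. With Lemma 4(a), this proves the first two claims.

By Lemma 4(b), there is a fixed $R\ge S+1$ such that $1-\check F_n(R)\le n^{-1/3}$ w.h.p. Then $\tilde F_n=F_0=1$ on $[R,\infty)$, and Lemma 4(a) proves the third claim. ∎

## 3 Proofs and Technical Lemmas

**PROOF. (Lemma 4)** The first inequality in (a) holds because $h_F,h_0\le g(0)$. For the second, we invert the same convolution equation as Donauer et al. (2009). Write $g(y)=\nu((y,\infty))$ for $y\ge0$, where $\nu$ is a measure on $(0,\infty)$ of mass $g(0)$. By Fubini's theorem,
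$$h_F(z)=\int[F(z)-F(z-s)]\,d\nu(s). \tag{10}$$
Thus $h_F-h_0=g(0)\Delta-\nu*\Delta$, where $\Delta=F-F_0$. In the norm $\|e^{-z}\Delta(z)\|_{L_2[0,R]}$, convolution with $\nu$ has norm at most $\int e^{-s}d\nu(s)<g(0)$. This gives the bound on $\|\Delta\|_{L_2[0,R]}$. Since $F_0=1$ on $[R-1,R]$, also $\bar F(R)\le\|\Delta\|_{L_2[R-1,R]}$.

For (b), and for later use, fix $R\ge S$. For a function $U$ on $[0,R)$ define
$$\Lambda U(z)=\int_{\{s:\,0\le z-s<R\}}(U-F_0)_+(z-s)\,d\nu(s).$$
Fubini's theorem gives
$$\int_x^\infty\Lambda U(z)\,dz\le g(x-R)\,\|U-F_0\|_{L_1[0,R]},\qquad x\ge R. \tag{11}$$
The function $U_F=F+\bar F(R)$ is nondecreasing from $[0,R)$ to $[0,1]$. By (a),
$$\|U_F-F_0\|_{L_1[0,R]}\le C_R\,d(F). \tag{12}$$
Apply (10) to $F_0$ and to the restriction of $F$ to $[0,R]$. For $z\ge R$, the difference of the two integrands is $\bar F(R)$ if $s>z$, is $(U_F-F_0)(z-s)$ if $0\le z-s<R$, and is zero otherwise. With (1), this yields
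$$h_0(z)-\int_{[0,R]}g(z-t)\,dF(t)\le\bar F(R)h_0(z)+\Lambda U_F(z),\qquad z\ge R. \tag{13}$$

Now take $R=S$ and $A=(u,v+1]$. The mass of $F$ in $(u,v]$ contributes at least $g(1)F((u,v])$ to $\int_Ah_F$. By (11)–(13),
$$g(1)F((u,v])\le\int_A(h_F-h_0)+\bar F(S)H_0(A)+Cd(F)g(u-S).$$
Both $H_0(A)$ and $g(u-S)$ are at most $q\le1$, and $\bar F(S)\le Cd(F)$. Finally, $(\int_Ah_F)^{1/2}\le H_0(A)^{1/2}+d(F)$, so the first term is at most $2d(F)\sqrt q+d(F)^2$. ∎

From here on, $J_k=(k,k+1]$ for integers $k\ge0$.

**PROOF. (Lemma 5)** At least $y$ of the intervals $J_k$ lie in $(2y,4y]$, and each has $H_0$-probability at least $g(4y)$. Let $N$ count those that contain an observation. As $ng(4y)\le g(0)/2$,
$$EN\ge y(1-e^{-ng(4y)})\ge cnyg(4y).$$
Two disjoint intervals with probabilities $p,p'$ are both empty with probability $(1-p-p')^n\le(1-p)^n(1-p')^n$. Hence $\operatorname{Var}N\le EN$, and $P(N<EN/2)\le4/EN$.

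Select one observation from each occupied interval, and call these $z_1,\dots,z_N$. For every $t$,
$$\sum_ig(z_i-t)\le2g(0)+\sum_{j\ge1}g(j)\le2g(0)+1.$$
Mass in $[0,y]$ contributes at most $g(y)\le g(0)/(2n)$ to $\hat h_n(z_i)$, and mass beyond $4y$ contributes nothing. So (3) gives
$$\frac{Ng(0)}{2n}\le\sum_i\int_{(y,4y]}g(z_i-t)\,d\hat F_n(t)\le(2g(0)+1)\,\hat F_n((y,4y]).$$
The lemma follows. ∎

We use two standard facts. In both, $H_{[\,]}$ is the logarithm of the bracketing number and the constants are universal.

**(F1)** The nondecreasing functions from an interval of length $L$ into $[0,V]$ satisfy $H_{[\,]}(\varepsilon)\le CV\sqrt L/\varepsilon$ for all $\varepsilon>0$, in $L_2$ of Lebesgue measure. This is Theorem 2.7.5 of van der Vaart and Wellner (1996), rescaled.

**(F2)** Let $\Phi$ be a pointwise measurable class with $|\phi|\le1$ and $H_0\phi^2<\sigma^2$ for all $\phi\in\Phi$. Put $\mathcal J=\int_0^\sigma\{1+H_{[\,]}(\varepsilon,\Phi,L_2(H_0))\}^{1/2}d\varepsilon$. For $t>0$, with probability at least $1-e^{-t}$,
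$$\sup_{\Phi}|(\mathbb H_n-H_0)\phi|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{n\sigma^2}+\sigma\sqrt{\frac tn}+\frac tn\Big).$$
This combines Lemma 3.4.2 of the same book with the inequality of Bousquet (2002).

The factor $\delta$ in the next entropy bound is what prevents a logarithmic loss at the thresholds.

**Lemma 10** *Let $g(y)=O(y^{-b})$ for some $b>1$. For $x\ge1$ and $\delta>0$, put $\mathcal F(x,\delta)=\{F:F(x)=1,\ d(F)<\delta\}$. Then, for all $\varepsilon>0$,*
$$H_{[\,]}\big(\varepsilon,\{\sqrt{h_F+h_0}:F\in\mathcal F(x,\delta)\},\|\cdot\|_2\big)\le C(1+x\delta)/\varepsilon .$$

**PROOF.** Fix $F\in\mathcal F(x,\delta)$. Put $r=\sqrt{h_F+h_0}$, $M=F+F_0$, $\lambda=g(2)$ and $\mu=\bar F(S)$. By Lemma 4(a), $\mu\le C\delta$.

*Positive variation on unit intervals.* Let $\gamma_k=0$ for $k<S$ and $\gamma_k=g(k+2)$ for $k\ge S$. On $[k,k+1]$ we have
$$r(z)\ge w(z):=\sqrt{\gamma_k+\lambda M((k,z])}.$$
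For $z<z'$ in this interval, the monotonicity of $g$ gives
$$r(z')^2-r(z)^2\le g(0)M((z,z'])=\frac{g(0)}\lambda\big(w(z')^2-w(z)^2\big).$$
Hence $r(z')-r(z)\le(g(0)/\lambda)(w(z')-w(z))$. The positive variation $P_k$ of $r$ on $[k,k+1]$ therefore satisfies
$$P_k\le C\big(\sqrt{\gamma_k+\lambda M(J_k)}-\sqrt{\gamma_k}\big)\le C. \tag{14}$$

Let $k\ge S$, so that $M(J_k)=F(J_k)$. On $J_{k+1}$,
$$h_F\ge(1-\mu)\gamma_k+\lambda F(J_k),\qquad h_0\le g(k-S).$$
Also $\sqrt{(1-\mu)\gamma_k+\lambda F(J_k)}\ge\sqrt{\gamma_k+\lambda F(J_k)}-\mu\sqrt{\gamma_k}$. With $\delta_k=\|\sqrt{h_F}-\sqrt{h_0}\|_{L_2(J_k)}$, it follows from (14) that
$$P_k\le C\Big(\delta_{k+1}+\mu\sqrt{\gamma_k}+\sqrt{g(k-S)}-\sqrt{g(k+2)}\Big). \tag{15}$$

*Dyadic intervals.* Let $y=y_j=2^j(2S+2)$ with $j\ge0$, and sum (15) over $y-1\le k<2y$. For the first two terms use Cauchy–Schwarz, with $\sum\delta_k^2\le\delta^2$ and $\sum\gamma_k\le1$. The remaining differences telescope to at most $(S+2)\sqrt{g(y/2)}$. Thus the positive variation of $r$ on $[y-1,2y]$ is at most $C(\delta\sqrt y+\sqrt{g(y/2)})$.

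At some point of $[y-1,y]$ we have $|\sqrt{h_F}-\sqrt{h_0}|\le\delta$, and there $r\le\delta+2\sqrt{g(y/2)}$. Start the Jordan decomposition at that point. Since $r\ge0$, it represents $r$ on $[y_j,2y_j)$ as a difference of two nondecreasing functions with values in $[0,V_j]$, where
$$V_j=C\big(\sqrt{g(y_j/2)}+\delta\sqrt{y_j}\,\mathbf 1\{y_j<2x\}\big).$$
The indicator may be included because, for $y_j\ge2x$, the function $r$ is nonincreasing on this interval and bounded by $\sqrt{2g(y_j/2)}$. By (14), such a representation also holds on $[0,y_0)$, with a constant bound.

*Combining brackets.* We distribute the bracket size over the intervals as in Corollary 2.7.4 of van der Vaart and Wellner (1996). Put $A_j=V_j\sqrt{y_j}$, and $A_{-1}=C$ for the initial interval. Since $b>1$,
$$B:=\sum_{j\ge-1}A_j^{2/3}\le C\big(1+(x\delta)^{2/3}\big).$$
On the $j$th interval use brackets of size $\varepsilon_j=\varepsilon A_j^{1/3}B^{-1/2}$, or the zero bracket if $A_j=0$. Then $\sum\varepsilon_j^2=\varepsilon^2$. By (F1), the entropies sum to at most $C\sum A_j/\varepsilon_j=CB^{3/2}/\varepsilon$. As this sum is finite, all but finitely many intervals need only one bracket. Concatenating the brackets proves the lemma. ∎

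Following van de Geer (1996, 2000), we work with the bounded functions $\phi_F=(h_F-h_0)/(h_F+h_0)$. They are defined on $\{h_0>0\}$, which almost surely contains the data.

**Lemma 11** *Let $g(y)=O(y^{-b})$ for some $b>1$. W.h.p., simultaneously for all $x\ge n^{1/3}$ and all $F$ with $F(x)=1$,*
$$\mathbb H_n\phi_F\le-\tfrac14d(F)^2+Cx/n .$$

**PROOF.** The integral $Q=\int(h_F-h_0)^2/(h_F+h_0)$ lies between $d(F)^2$ and $2d(F)^2$. Hence
$$H_0\phi_F=-Q/2\le-d(F)^2/2,\qquad H_0\phi_F^2\le Q\le2d(F)^2. \tag{16}$$
We have $\phi_F=1-2h_0/r^2$ with $r=\sqrt{h_F+h_0}$. On $r\ge\sqrt{h_0}$ this expression is increasing in $r$, with derivative at most $4/\sqrt{h_0}$. After truncating the brackets below at $\sqrt{h_0}$, we see that the bound of Lemma 10 also holds for $\Phi=\{\phi_F:F\in\mathcal F(x,\delta)\}$ in $L_2(H_0)$. This class is pointwise measurable: move mass leftward to finer and finer rational grids, approximate the weights by rationals, and use the right-continuity of $g$.

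It suffices to treat integers $x\ge n^{1/3}$. For a constant $L\ge1$ and $l=0,1,\dots$, let $\delta=2^lL\sqrt{x/n}$. Then $x\delta\ge1$, so (F2) applies with $\sigma=2\delta$ and $\mathcal J\le C\delta\sqrt x$. Take $t=4^lx=n\delta^2/L^2$. If $L$ is large enough, then outside an event of probability $e^{-4^lx}$,
$$\sup_{F\in\mathcal F(x,\delta)}|(\mathbb H_n-H_0)\phi_F|\le C\delta^2/L\le\delta^2/16 .$$
The exceptional probabilities, summed over $l$ and $x$, tend to zero.

Given $x$ and $F$, choose the least $l$ with $d(F)<\delta$. If $l=0$, the bound is $L^2x/(16n)$. Otherwise $\delta\le2d(F)$, and the bound is at most $d(F)^2/4$. Now use (16). ∎

**PROOF. (Lemma 6)** By Lemma 4(b), we can fix $R\ge S+1$, depending on $\eta$, such that
$$\bar F(R)\le\eta\,d(F)/16+Cd(F)^2\qquad\text{for all }F. \tag{17}$$
Let $n^{1/3}\ge2R$. With $\Lambda$ and $U_F$ defined for this $R$, put
$$\psi_U(z)=\mathbf 1\{z>n^{1/3}\}\min\big(1,\Lambda U(z)/h_0(z)\big).$$
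We first show that, w.h.p.,
$$\mathbb H_n\psi_{U_F}\le C_R\big(n^{-1/3}d(F)+n^{-2/3}\big)\qquad\text{for all }F. \tag{18}$$

By (F1), there is a set $\mathcal U$ of at most $\exp(C_Rn^{1/3})$ functions such that each $U_F$ lies below some $U\in\mathcal U$ with $\|U-U_F\|_{L_1[0,R]}\le n^{-1/3}$. Since $e^s\le1+2s$ on $[0,1]$, Markov's inequality gives
$$P(\mathbb H_n\psi_U>2H_0\psi_U+t/n)\le e^{-t}.$$
So, w.h.p., $\mathbb H_n\psi_U\le2H_0\psi_U+C_Rn^{-2/3}$ for all $U\in\mathcal U$. For the $U$ attached to $F$, we have $\psi_{U_F}\le\psi_U$. By (11), (12) and $yg(y)\le1$,
$$H_0\psi_U\le C_Rn^{-1/3}\big(d(F)+n^{-1/3}\big).$$
This proves (18).

By (3), $m(n^{1/3})\to0$ in probability. Work on the event where this quantity is sufficiently small and where (18) and the conclusion of Lemma 11 hold. Fix any $x\ge n^{1/3}$, and write $F=\hat F_n^x$, $m=m(x)$ and $d=d(F)$. We compare
$$\hat h_n=(1-m)h_F+k_x\qquad\text{with}\qquad h^*=(1-m)h_0+k_x .$$
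The competitor $h^*$ is a density in the model, and its mixing distribution agrees with $\hat F_n$ beyond $x$. By (2), $\mathbb H_n(h^*/\hat h_n)\le1$. Thus (9) gives
$$0\le\mathbb H_n\frac{\hat h_n-h^*}{\hat h_n+h^*}=\mathbb H_n[\phi_F(1-\theta)],\qquad\theta=\frac{2k_x}{\hat h_n+h^*}.$$
Here $0\le\theta\le1$, $\theta$ vanishes on $[0,x]$, and $\mathbb H_n\theta\le2m$ by (3). On $(x,\infty)$, (13) yields
$$-\phi_F\le\min\big(1,(h_0-h_F)_+/h_0\big)\le\bar F(R)+\psi_{U_F}.$$
Consequently,
$$\mathbb H_n\phi_F\ge\mathbb H_n(\phi_F\theta)\ge-2m\bar F(R)-\mathbb H_n\psi_{U_F}.$$
Combining this with Lemma 11, (17) and (18), we get
$$\frac{d^2}4\le\frac{Cx}n+\frac{\eta md}8+Cmd^2+C_R\big(n^{-1/3}d+n^{-2/3}\big).$$
We have $Cmd^2\le d^2/16$ because $m$ is small. Also $C_Rn^{-1/3}d\le d^2/16+4C_R^2n^{-2/3}$ and $n^{-2/3}\le x/n$. Hence $d^2\le C_\eta^2x/n+\eta md$, which implies $d\le C_\eta\sqrt{x/n}+\eta m$. ∎

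**PROOF. (Lemma 7)** Work on $E_K$ and on the event of Lemma 6 with $\eta=1$. Constants may now depend on $K$. Let $n^{1/3}/2\le x\le T/2$ and $d=d(\hat F_n^{2x})$. By (4) and $x^b\le n$,
$$d\le C\sqrt{x/n}+m(2x)\le Cx^{(1-b)/2}.$$
Lemma 4(b), applied to $\hat F_n^{2x}$ on $(x,\infty)$, gives
$$m(x)-m(2x)\le C\big(dx^{(1-b)/2}+d^2\big)\le Cdx^{(1-b)/2}.$$
Inserting the first bound on $d$, we obtain the recursion
$$m(x)\le\big(1+Cx^{(1-b)/2}\big)m(2x)+C\,\frac Tn\Big(\frac Tx\Big)^{b/2-1}.$$
Iterate it along the points $x_j=2^{-j}T\ge n^{1/3}/2$, starting from $m(T)\le CT/n$. Since $b>1$, the product of the factors $1+Cx_j^{(1-b)/2}$ is bounded uniformly in $n$. Therefore
$$m(x_j)\le C\,\frac Tn\Big(1+\sum_{i=1}^j2^{i(b/2-1)}\Big)\le C\,\frac Tn\,2^{j\kappa},$$
because $\kappa\ge0$ and $\kappa>b/2-1$. The monotonicity of $m$ extends this bound to all $x\in[n^{1/3},T]$. Since $P(E_K)\ge1-1/K$ and $K$ is arbitrary, the lemma follows. ∎
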